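# On the solution set of generalized equations with metrically $C$-increasing Lipschitz mappings: sharp bounds on the number of components

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generalized equation $F(x)\subseteq C$, with $C$ a closed convex cone, is solvable when $F$ is metrically $C$-increasing and has finite excess over $C$. This paper determines how far that conclusion can be strengthened towards connectedness when $F$ is also Lipschitz continuous on a Hilbert space. Let $\rho$ be the exact bound of increase minus one, divided by the Lipschitz constant. In Euclidean $\mathbb R^n$, the largest possible number of components of the solution set equals the largest size of a spherical code with minimal angle $2\arcsin\rho$. It is attained for every cone $C\subsetneq\mathbb R^m$ with nonempty interior and every ratio which that cone admits. In infinite dimension, the components are finitely many and path connected if $\rho>1/\sqrt2$. At $\rho=1/\sqrt2$, any compact metric space occurs as a union of components. For real Lipschitz functions that are open at a linear rate, the corresponding threshold is $1/\sqrt3$, and in $\mathbb R^n$, $n\ge3$, the spherical code bound is asymptotically exact as the ratio tends to zero.

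## 1. Introduction

Variational analysis has learned to prove solvability and error bounds without convexity, by relying on the metric behaviour of the problem data. Convexity, however, also describes the shape of the solution set, and it is less clear how much of this information survives. The present paper studies the question for generalized equations of the form
$$
\text{find } x\in X \text{ such that } F(x)\subseteq C, \tag{GE}
$$
where $F:X\rightrightarrows Y$ acts between normed spaces and $C\subsetneq Y$ is a closed convex cone. The solution set is denoted by $\operatorname{Sol}(F,C)$.

Castellani [4] studied error bounds for (GE) under generalized convexity assumptions. Uderzo [13] replaced these with the property of metric $C$-increase. He proved that $\operatorname{Sol}(F,C)$ is closed and nonempty and admits a global error bound [13, Proposition 4.1 and Theorem 4.2]. Subsequent work treats stability and implicit functions [14, 15], and notes that the solution set is convex when $F$ is $C$-concave [15, Lemma 3.3]. For other mappings, no bound on the number of components seems to be known.

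**Example 1.1.** Let $C=[0,+\infty)$. The function $f(x)=|x|-1$ is metrically $C$-increasing on $\mathbb R$, as in [13, Example 3.5], and its solution set has two components. Thus "nonempty" cannot be improved to "connected".

For Lipschitz mappings, the possible improvement is governed by the ratio $\rho$ of Definition 2.1. The main findings are the following.

- In Euclidean $\mathbb R^n$, the maximal number of components is exactly the size of an optimal spherical code, whichever cone $C\subsetneq\mathbb R^m$ admitting the ratio $\rho$ is prescribed. For $\rho=1/2$ it is the kissing number (Theorems 3.2 and 4.1).
- In finite dimension, the sets that can occur as solution sets, when the cone is free to vary, are characterized (Theorem 3.3).
- In an infinite-dimensional Hilbert space, there is a sharp transition at $\rho=1/\sqrt2$ (Theorems 3.2 and 4.3).
- For real functions, replacing increase with openness moves this transition to $1/\sqrt3$. In $\mathbb R^n$, $n\ge3$, it gives no asymptotic gain for small ratios (Theorems 5.2 and 5.3).

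The closest earlier work concerns Lipschitz and uniform quotient mappings [2]. For such functions from $\mathbb R^n$ to $\mathbb R$, finiteness results for the components of level sets and of their complements are due to Johnson, Lindenstrauss, Preiss and Schechtman [7] and to Randrianantoanina [11]. Maleva [8] found the sharp bound for level sets in the plane. The idea of counting components through the large balls they contain comes from that literature. To the author's knowledge, the exact counts, the two thresholds and the asymptotic result for $n\ge3$ are new.

Section 2 reduces (GE) to a scalar inequality. Section 3 contains the upper bounds, and Section 4 the examples showing them to be optimal. Section 5 gives the applications to open mappings.

## 2. Technical preliminaries

Throughout, $X\neq\{0\}$ and $Y$ are real normed spaces, and $F$ takes nonempty closed values. The space $\mathbb R^n$ carries the Euclidean norm. Closed balls are denoted by $B(x,r)$. For sets, $B(S,r)=\{y:\operatorname{dist}(y,S)\le r\}$ and $\operatorname{exc}(S,S')=\sup_{y\in S}\operatorname{dist}(y,S')$. Lipschitz continuity of $F$ refers to the Hausdorff distance. The set of *strict solutions* is
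$$
\operatorname{Sol}^\circ(F,C)=\{x:\ B(F(x),\epsilon)\subseteq C \text{ for some }\epsilon>0\}.
$$
For $t\in[0,1]$, the symbol $\bar t$ stands for $\sqrt{1-t^2}$.

**Definition 2.1.** (i) Following [13], $F$ is *metrically $C$-increasing on $X$* if, for some $a>1$,
$$
\forall x\in X,\ \forall r>0,\ \exists u\in B(x,r):\quad B(F(u),ar)\subseteq B(F(x)+C,r). \tag{1}
$$
The supremum of such $a$ is denoted by $\operatorname{inc}(F;X)$.

(ii) Problem (GE) *has ratio* $\rho>0$ if $F$ is Lipschitz continuous with some constant $L>0$, if $\operatorname{inc}(F;X)\ge1+\rho L$, and if $\operatorname{exc}(F(x_0),C)<+\infty$ for some $x_0$.

(iii) A function $\psi:X\to\mathbb R$ is *$\rho$-ascending* if it is 1-Lipschitz and
$$
\sup_{B(x,r)}\psi\ge\psi(x)+\rho r,\qquad\forall x\in X,\ \forall r>0. \tag{2}
$$

Finiteness of the excess is tacit in [13, Theorem 4.2] and explicit in [15]. It is needed, as $F\equiv Y$ shows.

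**Remark 2.2.** Let $C_1^+$ be the set of norm-one functionals that are nonnegative on $C$, and put
$$
s(y)=\inf_{y^*\in C_1^+}\langle y^*,y\rangle,\qquad \tau(C)=\sup_{\|y\|\le1}s(y).
$$
Up to its sign, $s$ is the oriented distance of [6]. It is 1-Lipschitz, positively homogeneous and superadditive. By separation, for $r\ge0$ one has $s(y)\ge r$ iff $B(y,r)\subseteq C$. Hence $\tau(C)\in[0,1]$ is positive iff $\operatorname{int}C\ne\varnothing$. For instance, $\tau(\mathbb R^m_+)=1/\sqrt m$.

**Lemma 2.3.** *Let (GE) have ratio $\rho$, with Lipschitz constant $L$. Then $\rho\le\tau(C)$, the function $\psi(x)=L^{-1}\inf_{y\in F(x)}s(y)$ is $\rho$-ascending, and*
$$
\operatorname{Sol}(F,C)=\{\psi\ge0\},\qquad \operatorname{Sol}^\circ(F,C)=\{\psi>0\}.
$$
*Conversely, for every $\rho$-ascending function $\psi$, the problem $\psi(x)\in[0,+\infty)$ has ratio $\rho$.*

*Proof.* Since $s\ge-\operatorname{dist}(\cdot,C)$, the value $\psi(x_0)$ is finite. So $\psi$ is real-valued and 1-Lipschitz. The two equalities follow from Remark 2.2.

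For $y^*\in C_1^+$, take the infimum of $y^*$ over both sides of (1). This gives
$$
\inf_{F(u)}y^*-ar\ge\inf_{F(x)}y^*-r .
$$
Taking the infimum over $y^*$ yields $L\psi(u)\ge L\psi(x)+(a-1)r$, and (2) follows.

Fix $y_0\in F(x_0)$. For $u\in B(x_0,r)$, the set $F(u)$ has a point of norm at most $\|y_0\|+Lr+1$. Hence $L\psi(u)\le\tau(C)(\|y_0\|+Lr+1)$. Comparing with (2) as $r\to\infty$ gives $\rho\le\tau(C)$.

Finally, for a real function and $C=[0,+\infty)$, inclusion (1) reads $\psi(u)\ge\psi(x)+(a-1)r$. $\square$

The next lemma is a discrete form of the usual curve lifting argument for quotient mappings [2].

**Lemma 2.4.** *Let $\psi$ be $\rho$-ascending, $0<\rho'<\rho$ and $\psi(x)>0$. There is a 1-Lipschitz curve $\gamma:[0,+\infty)\to X$ with $\gamma(0)=x$ and $\psi(\gamma(t))>\rho't$ for all $t$. In particular, $\gamma$ is unbounded.*

*Proof.* Put $\delta=\psi(x)/3$ and $x_0=x$. Choose successively $x_{k+1}\in B(x_k,\delta)$ with $\psi(x_{k+1})\ge\psi(x_k)+\rho'\delta$. Set $\gamma(k\delta)=x_k$ and interpolate linearly. As $\rho'\le1$, for $t\in[k\delta,(k+1)\delta]$ one finds
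$$
\psi(\gamma(t))\ge\psi(x)+\rho'k\delta-\delta\ge\psi(x)+\rho't-2\delta>\rho't.\qquad\square
$$

**Remark 2.5.** Let $A(X,\rho)$ be the supremum of all $N$ such that, for every $\rho'<\rho$, there are $N$ unit vectors at mutual distances at least $2\rho'$. It is finite if $\dim X<\infty$.

In a Hilbert space, any $N$ vectors lie in a subspace of dimension at most $N$, so by compactness one may take $\rho'=\rho$. For $\rho\le1$, the number $A(\mathbb R^n,\rho)$ is therefore the largest size of a *spherical code* with minimal angle $2\arcsin\rho$.

For an infinite-dimensional Hilbert space, Rankin's bound [12] gives
$$
A(X,\rho)=\Big\lfloor\frac{2\rho^2}{2\rho^2-1}\Big\rfloor\quad\text{if }\rho>\frac1{\sqrt2},\qquad A(X,\rho)=\infty\quad\text{otherwise}. \tag{3}
$$
Indeed, $0\le\|\sum v_i\|^2\le N+N(N-1)(1-2\rho^2)$. Regular simplices and orthonormal sequences show that this is optimal.

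## 3. The structure of the solution set

Every component of the strict solution set reaches far from the origin with a large margin.

**Lemma 3.1.** *Let $\psi$ be $\rho$-ascending and $0<\rho'<\rho$. Let $\Omega_1,\dots,\Omega_N$ be components of $\{\psi>0\}$. For every large $R$ there are $c_i\in\Omega_i$ with $\|c_i\|=R$ and $\psi(c_i)>\rho'R$.*

*Proof.* Take $x_i\in\Omega_i$ and $\rho''\in(\rho',\rho)$. The curve given by Lemma 2.4 for $x_i$ and $\rho''$ stays in $\Omega_i$. If $R>\|x_i\|$, it meets the sphere of radius $R$ at a point $c_i$, at a time not less than $R-\|x_i\|$. Thus $\psi(c_i)>\rho''(R-\|x_i\|)$, which exceeds $\rho'R$ for large $R$. $\square$

**Theorem 3.2 (Number of components).** *Suppose that:*

*(i) (GE) has ratio $\rho$;*

*(ii) $A(X,\rho)<\infty$.*

*Then $\operatorname{Sol}(F,C)$ is nonempty and is the closure of $\operatorname{Sol}^\circ(F,C)$. Each of these two sets has at most $A(X,\rho)$ components, all unbounded and path connected. Every solution is the endpoint of a path whose other points are strict solutions.*

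*Proof.* Let $\psi$ be as in Lemma 2.3. By (2), the set $\{\psi>0\}$ is nonempty and dense in $\{\psi\ge0\}$.

Take distinct components $\Omega_1,\dots,\Omega_N$ of $\{\psi>0\}$ and points $c_i$ as in Lemma 3.1. For $i\ne j$, the segment $[c_i,c_j]$ contains a point where $\psi\le0$. Since $\psi$ is 1-Lipschitz, $\|c_i-c_j\|>2\rho'R$. The unit vectors $c_i/R$ show that $N\le A(X,\rho)$. So $\operatorname{Sol}(F,C)$ is the union of at most $A(X,\rho)$ closures of components, each of them unbounded.

It remains to show that, for a component $\Omega$, every $x\in\operatorname{cl}\Omega$ is the endpoint of a path lying otherwise in $\Omega$. The closures are then path connected. Being finitely many, they form closed path components, which are therefore the components of $\operatorname{Sol}(F,C)$.

Translate so that $x=0$. By (ii), there is $\rho_0\in(0,\rho)$ such that, among any $A(X,\rho)+1$ unit vectors, two are at distance less than $2\rho_0$. Fix $\rho'\in(\rho_0,\rho)$ and a sequence $x_k\to0$ in $\Omega$. Let $\gamma_k$ be the curves given by Lemma 2.4. When $\|x_k\|<2^{-j}$, let $p_{k,j}$ be the first point of $\gamma_k$ with norm $2^{-j}$.

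By Ramsey's theorem for pairs, there are infinite sets $I_1\supseteq I_2\supseteq\cdots$ such that, for $k,l\in I_j$,
$$
\rho'\|x_k\|<(\rho'-\rho_0)2^{-j},\qquad \|p_{k,j}-p_{l,j}\|<2\rho_02^{-j}.
$$
The first inequality gives $\psi(p_{k,j})>\rho'(2^{-j}-\|x_k\|)>\rho_02^{-j}$. By the second, the segment $[p_{k,j},p_{l,j}]$ then lies in $\Omega$.

Pick $k_j\in I_j$. Follow $\gamma_{k_{j+1}}$ from $p_{k_{j+1},j+1}$ to $p_{k_{j+1},j}$, and then the segment to $p_{k_j,j}$. This path lies in $\Omega\cap B(0,2^{-j})$. The concatenation of these paths over all $j$ extends continuously to $0$. $\square$

In finite dimension, one can identify exactly what may be concluded about the solution set. The condition that appears is the carrot condition for unbounded John domains [10].

**Theorem 3.3 (Description of solution sets).** *Let $\dim X<\infty$ and $0<\rho\le1$. For a nonempty closed set $S\subsetneq X$, the following are equivalent:*

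*(a) $S$ is the solution set of some problem (GE) having ratio $\rho$;*

*(b) every point of $S$ is the origin of a 1-Lipschitz curve $\gamma:[0,+\infty)\to X$ such that $B(\gamma(t),\rho t)\subseteq S$ for all $t$.*

*In (a) one can take $Y=\mathbb R$.*

*Proof.* Assume (a) and let $x\in S$. Apply Lemma 2.4 to strict solutions $x_k\to x$ and to rates increasing to $\rho$. By the Arzelà–Ascoli theorem, a subsequence of the curves converges to a curve $\gamma$ with $\gamma(0)=x$ and $\psi(\gamma(t))\ge\rho t$. As $\psi$ is 1-Lipschitz, (b) follows.

Assume (b), and define
$$
\psi(x)=\sup_{\gamma,\ t\ge0}\big(\rho t-\|x-\gamma(t)\|\big),
$$
where $\gamma$ ranges over the curves in (b). Taking $t=0$ shows that $\psi\ge0$ on $S$. For $x\notin S$ one has $\|x-\gamma(t)\|\ge\rho t+\operatorname{dist}(x,S)$, so $\psi(x)<0$. Hence $\psi$ is finite and 1-Lipschitz, and $S=\{\psi\ge0\}$.

The point $u=x+\gamma(t+r)-\gamma(t)$ lies in $B(x,r)$ and satisfies $\psi(u)\ge\rho(t+r)-\|x-\gamma(t)\|$. This proves (2), and Lemma 2.3 applies. $\square$

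**Remark 3.4.** The following examples, with $C=[0,+\infty)$, delimit Theorem 3.2.

(i) *Local Lipschitz continuity is not enough.* On $\mathbb R^2$, let
$$
f(x)=|x_2|-2(1+2|x_2|)\operatorname{dist}(x_1,\mathbb Z).
$$
Moving $x_1$ to the nearest integer and then increasing $|x_2|$ shows that $\operatorname{inc}(f;\mathbb R^2)\ge2$. Yet $f\ge0$ when $x_1\in\mathbb Z$ and $f<0$ when $x_1\in\mathbb Z+\frac12$, so there are infinitely many components.

(ii) *Increase is needed at the solutions too*, as required in [13]. If it is imposed only off the solution set, as in [15], then $f=-\operatorname{dist}(\cdot,S)$ produces any nonempty closed set $S\subseteq\mathbb R^n$.

(iii) *Holes cannot be counted.* For $\rho<1$, the function $\rho|x_2|-\bar\rho\operatorname{dist}(x_1,\mathbb Z)$ is $\rho$-ascending on $\mathbb R^2$. The complement of its solution set consists of infinitely many disjoint open rhombi.

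## 4. Extremal generalized equations

The bound in Theorem 3.2 does not involve the cone. One might expect a narrow cone to allow a better bound, since the mapping must then increase many functionals at once within the same Lipschitz constant. In the Euclidean setting this never happens.

**Theorem 4.1 (Sharpness for every cone).** *Suppose that:*

*(i) $X$ is a Hilbert space and $C\subsetneq\mathbb R^m$ is a closed convex cone;*

*(ii) $0<\rho\le\tau(C)$;*

*(iii) $v_1,\dots,v_N\in X$ are unit vectors at mutual distances at least $2\rho$.*

*Then there is a 1-Lipschitz mapping $f:X\to\mathbb R^m$ such that $\operatorname{inc}(f;X)\ge1+\rho$ and $\operatorname{Sol}(f,C)$ has exactly $N$ components.*

*Proof.* Write $\tau=\tau(C)$. Choose a unit vector $e$ with $s(e)=\tau$, and $\nu\in C_1^+$ with $\langle\nu,e\rangle=\tau$. The vector $b=e-\tau\nu$ is orthogonal to $\nu$ and has norm $\bar\tau$. It belongs to $B(e,\tau)\subseteq C$.

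For $x\ne0$, let $\vartheta(x)=\min_i\angle(x,v_i)$. Set
$$
p(x)=\|x\|\cos\vartheta(x)=\max_i\langle v_i,x\rangle,\qquad q(x)=\|x\|\sin\vartheta(x),\qquad \chi=\rho p-\bar\rho q,
$$
with $p(0)=q(0)=0$. Since $|\vartheta(x)-\vartheta(x')|\le\angle(x,x')$, the law of cosines shows that $(p,q):X\to\mathbb R^2$ is 1-Lipschitz. Define
$$
f(x)=\frac{\chi(x)-1}{\tau}\,e+\frac{q(x)}{\tau\bar\rho}\,b. \tag{4}
$$
If $\tau=1$, then $b=0$ and the terms containing $b$ are omitted.

Substituting $e=\tau\nu+b$ gives
$$
f=(\rho p-\bar\rho q)\,\nu+\frac{\rho}{\tau\bar\rho}\,(\bar\rho p+\rho q)\,b-\frac e\tau .
$$
The map $(p,q)\mapsto(\rho p-\bar\rho q,\ \bar\rho p+\rho q)$ is a rotation, and $\rho\|b\|\le\tau\bar\rho$ by (ii). Hence $f$ is 1-Lipschitz.

Given $x$ and $r>0$, choose $i$ with $p(x)=\langle v_i,x\rangle$ and put $u=x+rv_i$. Then $p(u)=p(x)+r$ and $q(u)=q(x)$, so $f(u)=f(x)+(\rho r/\tau)e$. It follows that $B(f(u),\rho r)\subseteq f(x)+C$, which gives (1) with $a=1+\rho$.

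Since $\langle\nu,f\rangle=\chi-1$ and $e,b\in C$, formula (4) shows that $\operatorname{Sol}(f,C)=\{\chi\ge1\}$. Consider the nonempty closed convex sets
$$
K_i=\{x:\ \rho\langle v_i,x\rangle-\bar\rho\,\|x-\langle v_i,x\rangle v_i\|\ge1\}.
$$
Every point of $K_i$ makes an angle less than $\arcsin\rho$ with $v_i$. By (iii), it makes a larger angle with every other $v_j$. So the sets $K_i$ are pairwise disjoint, and their union is $\{\chi\ge1\}$. $\square$

By Lemma 2.3, hypothesis (ii) covers every ratio that can occur with the cone $C$. Together with Theorem 3.2, this gives the exact answer.

**Corollary 4.2.** *Let $X$ be a Hilbert space, $C\subsetneq\mathbb R^m$ a closed convex cone, and $0<\rho\le\tau(C)$. Over all problems (GE) with cone $C$ and ratio $\rho$, the supremum of the number of components of $\operatorname{Sol}(F,C)$ is $A(X,\rho)$. When finite, it is attained by a single-valued mapping.*

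For instance, take $\rho=1/2$ and $C=\mathbb R^m_+$ with $m\le4$. The maximal number of components in $\mathbb R^n$ is then the kissing number. Its known values include the following [5, 9].

| $n$ | 2 | 3 | 4 | 8 | 24 |
|---|---|---|---|---|---|
| components | 6 | 12 | 24 | 240 | 196560 |

In an infinite-dimensional Hilbert space, (3) shows that Theorem 3.2 applies exactly when $\rho>1/\sqrt2$. At the threshold, finiteness, unboundedness and accessibility all fail at once.

**Theorem 4.3 (Universality at the threshold).** *Suppose that:*

*(i) $X$ is a Hilbert space and $H\subset X$ is a closed subspace of infinite codimension;*

*(ii) $Z\subseteq H$ is nonempty, closed and separable.*

*Then there is a $(1/\sqrt2)$-ascending function $\psi$ on $X$ that vanishes on $Z$ and such that every component of $Z$ is a component of $\{\psi\ge0\}$.*

*Proof.* Take an orthonormal sequence $(v_i)$ in $H^\perp$, and a sequence $(z_i)$ in $Z$ each tail of which is dense in $Z$. Put
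$$
\chi_i(x)=\frac{\langle v_i,x\rangle-\|x-z_i-\langle v_i,x\rangle v_i\|}{\sqrt2}-\frac1i,\qquad \psi=\sup_i\chi_i .
$$
Each $\chi_i$ is 1-Lipschitz and satisfies $\chi_i(x)\le\|x\|$ and $\chi_i(x+rv_i)=\chi_i(x)+r/\sqrt2$. Hence $\psi$ is $(1/\sqrt2)$-ascending.

Since $\langle v_i,x\rangle\to0$, one has
$$
\limsup_{i\to\infty}\chi_i(x)=-\operatorname{dist}(x,Z)/\sqrt2 .
$$
Every $\chi_i$ is negative on $H$, so $\psi=0$ on $Z$. Off $Z$ the upper limit is negative. Therefore
$$
\{\psi\ge0\}=Z\cup\bigcup_iK_i,\qquad K_i=\{\chi_i\ge0\}.
$$

The closed set $K_i$ lies in the open set $U_i=\{\chi_i>-1/i\}$. On $U_i$ one has $\langle v_i,x\rangle>|\langle v_j,x\rangle|$ for every $j\neq i$. So the sets $U_i$ are pairwise disjoint and miss $H$. Thus each $K_i$ is both open and closed in $\{\psi\ge0\}$, and a connected subset of $\{\psi\ge0\}$ that meets $Z$ lies in $Z$. $\square$

Every compact metric space embeds in $\ell_2$, so it can serve as $Z$. A Cantor set gives uncountably many one-point components.

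The case $Z=\{0\}$ has a consequence for optimization. The origin is the unique solution of the problem of minimizing $\|x\|$ subject to $\psi(x)\ge0$, and the exact penalization theorem [13, Theorem 5.2] applies to it. Nevertheless, no nonconstant feasible path reaches this solution. By Theorem 3.2, this cannot happen in a Hilbert space when $\rho>1/\sqrt2$.

## 5. Applications to open mappings

In [13], metric increase is compared with openness at a linear rate, which also ensures that $f(x)\in C$ is solvable [1]. The two properties can now be compared quantitatively. Here $f:X\to Y$ is called *open with constant* $\alpha>0$ if
$$
f(B(x,r))\supseteq\operatorname{int}B(f(x),\alpha r),\qquad\forall x\in X,\ \forall r>0 .
$$

### 5.1. Open mappings on Hilbert spaces

**Theorem 5.1.** *Suppose that:*

*(i) $X$ is a Hilbert space and $\operatorname{int}C\neq\varnothing$;*

*(ii) $f:X\to Y$ is Lipschitz continuous with constant $L$ and open with constant $\alpha$, where $\beta=\alpha/L<1$.*

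*Then $\operatorname{Sol}(f,C)$ has at most $A\big(X,\tau(C)\beta/\bar\beta\big)$ components, whenever this number is finite.*

*Proof.* Put $\psi=(s\circ f)/L$ and $\rho=\tau(C)\beta$. By openness and the superadditivity of $s$, the function $\psi$ is $\rho$-ascending. Since $\inf_{\|h\|<t}s(y+h)=s(y)-t$, the function $-\psi$ is $\beta$-ascending. As in Theorem 3.2, it suffices to count the components of $\{\psi>0\}$.

Take points $c_i$ in distinct components, as in Lemma 3.1. Fix $i\ne j$, put $d=\|c_i-c_j\|$, and choose $z\in[c_i,c_j]$ with $\psi(z)\le0$. Every $u\in B(z,r)$ satisfies
$$
\min\{\|u-c_i\|,\|u-c_j\|\}\le\sqrt{d^2/4+r^2}.
$$
To see this, project $u$ orthogonally onto the line through $c_i$ and $c_j$. If the projection lies in the segment, the estimate follows from Pythagoras' theorem. If it lies beyond an endpoint, then $u$ is closer to that endpoint than to $z$.

Consequently,
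$$
-\beta r\ge\inf_{B(z,r)}\psi\ge\rho'R-\sqrt{d^2/4+r^2}.
$$
The choice $r=\beta d/(2\bar\beta)$ gives $d/R\ge2\rho'/\bar\beta$. As $\rho'<\rho$ is arbitrary, the bound follows. $\square$

For $0<\beta<1$, let $N(X,\beta)$ be the supremum of the number of components of $\{f\ge0\}$, taken over all 1-Lipschitz functions $f:X\to\mathbb R$ that are open with constant $\beta$. By the intermediate value theorem, these are the functions for which both $f$ and $-f$ are $\beta$-ascending.

**Theorem 5.2.** *(a) If $X=X_0\oplus\mathbb R$ is an orthogonal sum of Hilbert spaces with $X_0\ne\{0\}$, then*
$$
A(X_0,\beta/\bar\beta)\le N(X,\beta)\le A(X,\beta/\bar\beta).
$$

*(b) Let $X$ be an infinite-dimensional Hilbert space. If $\beta>1/\sqrt3$, then*
$$
N(X,\beta)=\Big\lfloor\frac{2\beta^2}{3\beta^2-1}\Big\rfloor .
$$
*If $\beta\le1/\sqrt3$, every nonempty compact metric space is homeomorphic to a union of components of $\{f\ge0\}$, for some $f$ in the above class.*

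*Proof.* The upper bound is Theorem 5.1. The lower bound is trivial when $\beta/\bar\beta>1$. Otherwise, let $\psi$ be $(\beta/\bar\beta)$-ascending on $X_0$, and set
$$
f(x,z)=\bar\beta\psi(x)-\beta|z| .
$$
This function is 1-Lipschitz. Varying $x$ shows that $f$ is $\beta$-ascending, and increasing $|z|$ shows that $-f$ is.

The set $\{f\ge0\}$ is a union of segments centred at the points of $\{\psi\ge0\}\times\{0\}$, and these segments reduce to points where $\psi=0$. So its components correspond to those of $\{\psi\ge0\}$. Now apply Theorem 4.1 with $m=1$ for (a), and formula (3) and Theorem 4.3 for (b). $\square$

### 5.2. Open functions on Euclidean spaces

For fixed $n$ and small $\beta$, the dimension lost in Theorem 5.2(a) matters. It can be recovered by letting the function descend along the walls between the components, towards a few deep regions.

The following known fact will be used [3, Theorem 2.2]: for $n\ge2$,
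$$
\lim_{\rho\to0^+}\rho^{n-1}A(\mathbb R^n,\rho)\ \text{ exists and belongs to }(0,+\infty). \tag{5}
$$

**Theorem 5.3 (Asymptotic sharpness under openness).** *For every $n\ge3$,*
$$
\lim_{\beta\to0^+}\frac{N(\mathbb R^n,\beta)}{A(\mathbb R^n,\beta)}=1 .
$$

*Proof.* The quotient is at most 1 by Theorem 3.2. Fix $\epsilon\in(0,1]$, and put
$$
\Lambda=60,\qquad \eta=\frac{\epsilon}{12\Lambda},\qquad \rho=(1+\epsilon)\beta .
$$
Assume that $\beta$ is so small that $4\rho<\eta$. In view of (5), it is enough to prove that
$$
N(\mathbb R^n,\beta)\ge A(\mathbb R^n,\rho)-A(\mathbb R^n,\eta/2). \tag{6}
$$

Let $V=\{v_i\}$ be a largest set of unit vectors at mutual distances at least $2\rho$. Every unit vector lies within $2\rho$ of $V$. Define the *cells*, their *walls* and the distance to the walls by
$$
K_i=\{x:\langle v_i,x\rangle\ge\langle v_j,x\rangle\ \ \forall j\},\qquad W=\bigcup_i\partial K_i,\qquad D=\operatorname{dist}(\cdot,W).
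$$
On $K_i$ one has $D(x)=\min_{j\ne i}\langle v_i-v_j,x\rangle/\|v_i-v_j\|$. Hence
$$
x+rv_i\in K_i\quad\text{and}\quad D(x+rv_i)\ge D(x)+\rho r,\qquad\forall x\in K_i,\ \forall r>0. \tag{7}
$$

*Step 1: any $x,y\in W$ are joined in $W$ by a path of length at most $\Lambda\|x-y\|$.*

By splitting the segment $[x,y]$, one may assume that $x,y\in\partial K_i$. The cell $K_i$ is the cone over $v_i+Q$, where $Q\subset v_i^\perp$ is convex. The set $Q$ contains the ball of radius $\rho$ about the origin, and lies in the ball of radius $\tan(2\arcsin\rho)\le3\rho$.

The gauge of $Q$ is thus $(1/\rho)$-Lipschitz and at least $1/(3\rho)$ on unit vectors. So the radial map from the unit sphere of $v_i^\perp$ onto $\partial Q$ is $12\rho$-Lipschitz, and its inverse is $(1/\rho)$-Lipschitz. Since $n\ge3$, any two points of that sphere are joined by an arc at most $\pi/2$ times as long as their chord. It follows that $w,w'\in\partial Q$ are joined in $\partial Q$ by a path of length at most $6\pi\|w-w'\|$.

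Write $x=t(v_i+w)$ and $y=t'(v_i+w')$, where $t\le t'$ without loss of generality, and put $y'=t(v_i+w')$. The radial segment from $y$ to $y'$ has length at most $2(t'-t)\le2\|x-y\|$. Hence $\|x-y'\|\le3\|x-y\|$, and the total length needed is at most $(2+18\pi)\|x-y\|\le\Lambda\|x-y\|$.

*Step 2: construction of the function.*

Choose a maximal subset $V^-\subseteq V$ with mutual distances at least $\eta$. Call the corresponding cells *negative* and the others *positive*, and let $M$ be the union of the negative cells. There are at most $A(\mathbb R^n,\eta/2)$ negative cells. Since $4\rho<\eta$, two of them meet only at the origin. So every point of $W$ belongs to a positive cell.

Let $g=D$ on positive cells and $g=-D$ on negative cells. Then $g$ is 1-Lipschitz.

For $y\in W$, let $h(y)$ be the length of a shortest path in $W$ from $y$ to $\partial M$. Such a path exists by Step 1 and compactness. By Step 1, $h$ is $\Lambda$-Lipschitz. Extend it to $\mathbb R^n$ by
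$$
h(x)=\inf_{y\in W}\big(h(y)+\Lambda\|x-y\|\big).
$$
The extension is $\Lambda$-Lipschitz and positively homogeneous, and $0\le h\le\Lambda\operatorname{dist}(\cdot,\partial M)$.

The distance from $x$ to $\partial M$ is at most $(\eta+2\rho)\|x\|$ outside $M$, and at most $4\rho\|x\|$ in $M$. Hence the function $k(x)=h(x)-2\Lambda\eta\|x\|$ is $2\Lambda$-Lipschitz, positively homogeneous, and satisfies
$$
-2\Lambda\eta\|x\|\le k(x)\le0 .
$$
For $x\in K_i$, compare the step $rv_i$ with the radial step of length $r$. Their directions differ by at most $2\rho$, so
$$
|k(x+rv_i)-k(x)|\le(2\Lambda\eta+4\Lambda\rho)r\le3\Lambda\eta r=\epsilon r/4. \tag{8}
$$
Define $f_0=g+2\beta k$. It is Lipschitz continuous with constant $1+4\Lambda\beta\le1+\epsilon/2$.

*Step 3: ascent and descent.*

Put $\sigma=(1+\epsilon/2)\beta$. Consider three kinds of motion.

- *From $x\in K_i$ along $v_i$.* By (7) and (8), $f_0$ increases at rate at least $\rho-\epsilon\beta/2=\sigma$ if the cell is positive. It decreases at least at that rate if the cell is negative.
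- *From the interior of a cell towards a nearest point of $W$.* The function $f_0$ decreases in a positive cell and increases in a negative one, at rate at least $1-4\Lambda\beta\ge\sigma$.
- *From $x\in W\setminus M$ along a shortest path in $W$ to $\partial M$.* Here $g=0$ and $h$ decreases at unit rate. So $f_0$ decreases at rate at least $2\beta(1-2\Lambda\eta)\ge\sigma$.

Thus, for every $x$ and each sign, there are points $u\ne x$ arbitrarily close to $x$ with
$$
\pm(f_0(u)-f_0(x))\ge\sigma\|u-x\| .
$$
For $\sigma'<\sigma$, the maximum of $\pm f_0-\sigma'\|\cdot-x\|$ over $B(x,r)$ therefore cannot be attained in the interior. Comparing a boundary maximizer with $x$ and letting $\sigma'\to\sigma$ gives
$$
\max_{B(x,r)}(\pm f_0)\ge\pm f_0(x)+\sigma r .
$$

Consequently, $f=(f_0-1)/(1+\epsilon/2)$ is 1-Lipschitz and open with constant $\beta$. The set $\{f\ge0\}$ misses $W$, where $f_0\le0$. It meets every positive cell, because $f_0(rv_i)\ge\sigma r$ there. This proves (6). $\square$

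Step 1 fails in the plane, where the walls meet only at the origin; the sharp planar theory for level sets is in [8]. Two questions are not settled here: the exact value of $N(\mathbb R^n,\beta)$ for all $\beta$ when $n\ge3$, and the optimal form of Theorem 3.2 for norms that do not come from an inner product.
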